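# Saturation of Hold-out Validation for Multiple Passes SGM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hold-out selection of the number of passes, or of the step-size, of the stochastic gradient method with convex Lipschitz losses and linearly parameterized functions. We show that searching up to $P$ passes with $n$ validation points costs $\sqrt{P/n}$ in excess risk, and that this is sharp for the hinge loss and for a smooth loss. Hence hold-out attains the optimal rate exactly when $P$ lies between the ideal number of passes and its square. With $m$ training points and a grid covering all degrees of difficulty, its rate saturates at $m^{-1/4}$, up to logarithms. This disproves, in the worst case, the adaptivity statement of Lin, Camoriano and Rosasco. A four-point example in the plane does the same for logistic regression. A simple penalty restores the optimal rate, with no logarithmic factor.

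## 1 Introduction

The stochastic gradient method (SGM) is usually regularized by limiting the number of passes or the step-size, and these are usually chosen by minimizing the loss on a validation set.

Lin, Camoriano and Rosasco [1] justified the first half of this practice. If the approximation error decays with exponent $\beta\in(0,1]$ and the loss is smooth, then SGM with step-size $1/\sqrt m$ has excess risk $O(m^{-\beta/(\beta+1)}\log m)$ after
$$P_*=m^{\frac{1-\beta}{2(1+\beta)}}$$
passes. One pass with a step-size $P_*$ times larger does equally well. Comparable guarantees for non-smooth losses were obtained later [2, 3]. Since $\beta$ is unknown, Remark 3 of [1] adds that hold-out validation attains the same rate adaptively. The proof is omitted, with a pointer to [4].

In this paper, we determine how far that statement holds. The validation arguments in [4] rely on clipping the predictions, while the iterates of SGM are unbounded. We show that the difference matters. For a search up to $P$ passes and a validation set of size proportional to $m$, the worst-case excess risk of the selected iterate is of order
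$$(P\sqrt m)^{-\beta}+m^{-\frac{\beta}{\beta+1}}+\sqrt{P/m}.$$
The range of the search is therefore itself a regularization parameter, and no single range suits all $\beta$.

The closest earlier result is due to Lawrence et al. [5, Proposition 2]. They show that hold-out can overfit when tuning the learning rate of projected adaptive SGD, with an error linear in the largest learning rate. Their example uses a sample loss that is unbounded below. It does not fit the setting of [1], where losses are non-negative and bounded at the origin. Indeed, Theorem 1 below shows that linear growth is impossible there. We identify the true growth, a square root, and obtain it for the hinge loss, for early stopping as well as for step-size tuning. For least squares, the known failure of cross-validation for early stopping in [6] concerns generalized cross-validation and has a different cause.

Other works avoid plain validation. They use parameter-free iterations [7], confidence intervals or norm regularization [5], or clipping [8]. For general Lipschitz convex problems, adapting to an unknown norm must cost a root-logarithmic factor in expectation [9]. We show that in the setting of [1] a deterministic penalty adapts to $\beta$ at the cost of a constant only.

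Section 2 describes the setting, and Section 3 states and discusses the results. All proofs are in the appendices.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants $\kappa,a_0,|V|_0,c_\beta$ below, and $a\asymp b$ if also $b\lesssim a$. The symbol $o(\cdot)$ refers to $m\to\infty$.

## 2 Learning with SGM and Hold-out

**Learning Setting.** Let $\rho$ be a distribution on $X\times Y$, let $\Phi:X\to\mathcal F$ be a feature map into a separable Hilbert space, and let $V\ge0$ be a loss. Set
$$\mathcal E(w)=\int V(y,\langle w,\Phi(x)\rangle)\,d\rho,\qquad \mathcal E^*=\inf_{w\in\mathcal F}\mathcal E(w).$$
We are given a training sample $\mathbf z$ of size $m$ and an independent validation sample $\mathbf z'$ of size $n\ge m/4$, both i.i.d. from $\rho$. This includes the 80%–20% split used in [1]. The two empirical risks are $\mathcal E_{\mathbf z}$ and $\mathcal E_{\mathbf z'}$.

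**Stochastic Gradient Method.** With $w_1=0$ and indices $j_t$ drawn independently and uniformly from $\{1,\dots,m\}$, let
$$w_{t+1}=w_t-\eta V'_-(y_{j_t},\langle w_t,\Phi(x_{j_t})\rangle)\Phi(x_{j_t}),\qquad \overline w_T=\frac1T\sum_{t=1}^Tw_t .$$
Here $V'_-$ is the left derivative in the second argument. One pass means $m$ iterations.

**Algorithm 1 (Hold-out).** Fix $P=2^K\le\sqrt m$. For $k=0,\dots,K$, let $g_k=\overline w_T$ be computed according to one of two variants:

- *early stopping:* $\eta=1/\sqrt m$ and $T=2^km$;
- *step-size tuning:* $\eta=2^k/\sqrt m$ and $T=m$.

Return a minimizer $\hat g$ of $\mathcal E_{\mathbf z'}$ over $g_0,\dots,g_K$.

In both variants, the step-sizes used for $g_k$ sum to $\tau_k=2^k\sqrt m$. The choices in Corollaries 1 and 3 of [1] correspond to $2^k\asymp P_*$.

## 3 Limits of Hold-out for SGM

We first give an upper bound and a matching lower bound. We then consider the logistic loss, and finally a modified selection rule.

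### 3.1 Finite Sample Upper Bound

We work under the assumptions of [1].

**Assumption 1.** We have $\kappa=\sup_x\|\Phi(x)\|<\infty$ and $|V|_0=\sup_yV(y,0)<\infty$. Each $V(y,\cdot)$ is convex, with $|V'_-|\le a_0$.

**Assumption 2.** For some $\beta\in(0,1]$ and all $\lambda>0$,
$$\mathcal D(\lambda):=\inf_w\Big\{\mathcal E(w)+\frac\lambda2\|w\|^2\Big\}-\mathcal E^*\le c_\beta\lambda^\beta .$$

**Theorem 1.** *Under Assumptions 1 and 2, both variants of Algorithm 1 satisfy*
$$\mathbb E[\mathcal E(\hat g)]-\mathcal E^*\lesssim (P\sqrt m)^{-\beta}+m^{-\frac\beta{\beta+1}}+\sqrt{P/n}.$$

The first term is due to a search that stops too early, and the second is the optimal rate. The third is the cost of validation.

### 3.2 Finite Sample Lower Bounds

Consider $V(y,a)=\ell(ya)$, where $\ell$ is either the hinge loss or a smoothed version of it:
$$\ell(s)=(1-s)_+\qquad\text{or}\qquad \ell(s)=\int_s^\infty\min\{1,(2-r)_+\}\,dr. \tag{1}$$
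The second loss has a 1-Lipschitz derivative, so it satisfies all the assumptions on the loss behind Remark 3 of [1].

**Theorem 2.** *There are universal constants $c,m_0>0$ with the following property. Let $\ell$ be as in (1), $m\ge m_0$, and*
$$(\log m)^8\le P\le \sqrt m\,(\log m)^{-8}. \tag{2}$$
*Fix any list of at most $m^2$ iterates or averaged iterates of SGM, from runs with step-sizes at most 1. Suppose that it contains some $\overline w_T$ with $\eta T=P\sqrt m$ and $m\le T\le m^2$.*

*There is a distribution, depending only on $(n,P)$, with $\kappa\le\sqrt2$ and a risk minimizer of norm at most 2, such that with probability at least $1/3$ every minimizer $\hat g$ of $\mathcal E_{\mathbf z'}$ over the list satisfies*
$$\mathcal E(\hat g)\ge\mathcal E(0)+c\sqrt{P/n}.$$

The distribution satisfies Assumption 2 with $c_\beta=2$ for every $\beta$. In particular, a single pass with $\eta=1/\sqrt m$ has expected excess risk $O(m^{-1/2})$. Hold-out nevertheless returns a predictor that is worse than zero. To keep the rate $m^{-1/2}$ it would need $n\gtrsim Pm$, far more validation points than training points.

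Let $\mathcal R_\beta(P)$ be the supremum of $\mathbb E[\mathcal E(\hat g)]-\mathcal E^*$ for Algorithm 1, over all problems with $\kappa\le\sqrt2$ that satisfy Assumption 2 with $c_\beta=2$. The next two corollaries hold for both losses in (1), both variants, $m/4\le n\le m$, and $m$ large.

**Corollary 1.** *Under (2),*
$$\mathcal R_\beta(P)\asymp(P\sqrt m)^{-\beta}+m^{-\frac\beta{\beta+1}}+\sqrt{P/m}.$$
*The middle term is the minimax rate. In this range, hold-out attains it if and only if $P_*\lesssim P\lesssim P_*^2$.*

Thus a grid long enough for some $\beta<1$ is polynomially suboptimal for $\beta=1$. To cover all $\beta\in(0,1]$, one takes $P\asymp\sqrt m$, with the following outcome.

**Corollary 2.** *If $\sqrt m/2<P\le\sqrt m$, then*
$$m^{-\frac{\beta}{\beta+1}}+m^{-1/4}(\log m)^{-4}\lesssim\mathcal R_\beta(P)\lesssim m^{-\frac{\beta}{\beta+1}}+m^{-1/4}.$$
*In particular, hold-out is optimal for $\beta\le1/3$ and saturates for $\beta>1/3$.*

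Adaptivity is usually proved through an oracle inequality, which compares the selected candidate with the best one up to a uniform remainder of order about $n^{-1/2}$. Here no rule with values in $\mathcal F$ satisfies such an inequality, even for two candidates.

**Proposition 1.** *Let $\ell,m,P,\overline w_T$ be as in Theorem 2, and let $n\le m$. For every $\mathcal F$-valued estimator $\tilde w$ based on $\mathbf z$, $\mathbf z'$ and the run of SGM, there is a distribution with $\kappa\le\sqrt2$ such that, with probability at least $1/4$,*
$$\mathcal E(\tilde w)\ge\min\{\mathcal E(0),\mathcal E(\overline w_T)\}+c\sqrt{P/n}.$$

### 3.3 A Lower Bound for the Logistic Loss

The failure does not require high dimension, averaging, or a loss with a linear piece.

**Theorem 3.** *Let $\ell(s)=\log(1+e^{-s})$, and fix $\beta\in(0,1)$ and $p\in(0,1/2]$. Let $m$ be large, $m/4\le n\le m$, $P=m^p$, $\eta=1/\sqrt m$ and $T=\lceil Pm\rceil$.*

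*There is a distribution on four points of $\mathbb R^2$, with $\kappa\le\sqrt2$ and satisfying Assumption 2 with $c_\beta=3$, for which the following holds with probability at least a universal positive constant. Every minimizer $\hat g$ of $\mathcal E_{\mathbf z'}$ over any set containing $w_T$ or $\overline w_T$ satisfies*
$$\mathcal E(\hat g)-\mathcal E^*\ge \frac{P^{1/3}}{\sqrt m\,(\log m)^{C}},$$
*where $C$ depends only on $\beta$.*

For $P=\sqrt m$ this is $m^{-1/3}$ up to logarithms, which is polynomially larger than $m^{-\beta/(\beta+1)}$ whenever $\beta>1/2$.

### 3.4 Adaptive Rates by Penalization

It suffices to add to the validation error the quantity $\tau_k/m$, which is the sample error term in Theorem 2 of [1].

**Theorem 4.** *Under Assumptions 1 and 2, and in either variant of Algorithm 1, let $\tilde k$ minimize $\mathcal E_{\mathbf z'}(g_k)+\tau_k/m$. Then*
$$\mathbb E[\mathcal E(g_{\tilde k})]-\mathcal E^*\lesssim (P\sqrt m)^{-\beta}+m^{-\frac\beta{\beta+1}}.$$
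*In particular, $P\asymp\sqrt m$ gives the rate $m^{-\beta/(\beta+1)}$ for all $\beta\in(0,1]$ simultaneously.*

The rule is related to the upper confidence rule of [5]. The absence of a logarithm in expectation comes from the non-negativity of the loss.

### 3.5 Discussion and Proof Sketch

After $P\ge P_*$ passes, the iterates have norm $O(P)$ in mean square. A non-negative loss of size $O(P)$ and mean $O(1)$ has variance $O(P)$, rather than $O(P^2)$. This gives Theorems 1 and 4.

For the lower bounds, we balance a frequent point with feature of size $1/B$ against a point of probability about $1/B$ with feature of size 1. Such a pair was used by Hazan, Koren and Levy [10] for logistic regression on a ball. It creates a nearly flat direction of length about $B$, along which the risk rises by about $\sqrt{B/n}$. As in [5], the validation sample sees the wrong sign of this slope with constant probability.

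The difficulty is to make SGM travel along this direction. The sampling noise of the pair gives only $B\approx P^{2/3}$, which yields Theorem 3. To reach $B\asymp P$, we add $B^2$ coordinates of pure noise. The points carrying them pull against the flat direction, and their pull is cancelled in the population. As SGM fits the noise, some of these points reach margin 1 and their pull weakens. The resulting imbalance drives the iterate the whole way. We then show that the averaged iterate stays in the region where all losses are linear, so that fitting the noise leaves no visible trace in the validation error.

**Remark 1 (Misspecification).** In the examples, $\mathcal E^*$ exceeds the Bayes risk, as [1] allows. For the hinge loss this is necessary. If $\mathcal E^*$ equals the Bayes risk, the term $\sqrt{P/n}$ in Theorem 1 can be replaced by $\log(2P)/\sqrt m$; see Appendix B.

We end with the scope of the results. The bounds in [1] are uniform over distributions, and ours are worst-case in the same sense: the examples depend on the sample size. They concern the iterates themselves, not their clipped versions. Constants have not been optimized. We do not determine the exact exponent for the logistic loss, and we do not treat multi-fold cross-validation.

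# Appendices: Proofs

## A Basic Lemmas

Let $G=a_0\kappa$. Expanding the square and using convexity gives, as in [1, Lemma 2], for any $w$ independent of $j_t$,
$$\mathbb E_{j_t}\|w_{t+1}-w\|^2\le\|w_t-w\|^2+G^2\eta^2+2\eta\big(\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(w_t)\big). \tag{3}$$
The first lemma is a version of the estimates in [2, 3].

**Lemma 1.** *Under Assumption 1, if $T\ge m$ and $\tau=\eta T$, then*
$$\mathbb E[\mathcal E(\overline w_T)]-\mathcal E^*+\frac1\tau\mathbb E\|\overline w_T\|^2\lesssim\mathcal D(1/\tau)+\frac\tau m .$$

*Proof.* Let $\sigma_i$ be independent random signs. The contraction lemma [11, Lemma 5] states that $\mathbb E\sup_w\{c(w)+\sum_i\sigma_i\phi_i(h_i(w))\}$ does not decrease when $a_0$-Lipschitz maps $\phi_i$ are replaced by $s\mapsto a_0s$. Together with symmetrization, it gives for $\lambda>0$
$$\mathbb E\sup_w\{\mathcal E(w)-\mathcal E_{\mathbf z}(w)-\lambda\|w\|^2\}\le2\,\mathbb E\sup_w\Big\{\frac{a_0}m\sum_i\sigma_i\langle w,\Phi(x_i)\rangle-\frac\lambda2\|w\|^2\Big\}\le\frac{G^2}{\lambda m}.$$
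Take $\lambda=1/(8\tau)$, let $M=\max_{t\le T+1}\mathbb E\|w_t\|^2$, and let $w$ attain $\mathcal D(1/\tau)$. Summing (3) and using $\eta^2T\le\tau^2/m$, we get for $t\le T$
$$\mathbb E\|w_{t+1}-w\|^2+2\eta\sum_{s\le t}\mathbb E[\mathcal E(w_s)-\mathcal E^*]\le2\tau\mathcal D(1/\tau)+\frac{17G^2\tau^2}m+\frac M4 .$$
Since $\|w_{t+1}\|^2\le2\|w_{t+1}-w\|^2+2\|w\|^2$ and $\|w\|^2\le2\tau\mathcal D(1/\tau)$, it follows that $M\le16\tau\mathcal D(1/\tau)+68G^2\tau^2/m$. Substitute this back with $t=T$ and apply Jensen's inequality. ∎

**Lemma 2.** *Under Assumption 1, fix $w$, and let $\Delta=\mathcal E(w)-\mathcal E_{\mathbf z'}(w)$ and $s^2=(|V|_0+G\|w\|)\mathcal E(w)/n$. Then $\mathbb E\Delta_+\lesssim s$ and $\mathbb E\Delta_+^4\lesssim s^4$.*

*Proof.* The loss of $w$ lies in $[0,|V|_0+G\|w\|]$, so its second moment is at most $ns^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the standard bound $\mathbb Ee^{\lambda\Delta}\le e^{\lambda^2s^2/2}$ for $\lambda\ge0$. Hence $\Pr(\Delta\ge x)\le e^{-x^2/(2s^2)}$, and we integrate this tail. ∎

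## B Upper Bounds

Write $e_k=\mathcal E(g_k)-\mathcal E^*$, $\Delta_k=\mathcal E(g_k)-\mathcal E_{\mathbf z'}(g_k)$ and $R_k=\max\{2^k,P_*\}$. Note that
$$P_*/\sqrt m=(P_*\sqrt m)^{-\beta}=m^{-\frac\beta{\beta+1}},\qquad\tau_k^{1-\beta}=(2^k)^{1-\beta}P_*^{1+\beta}\le R_k^2.$$
Let $j\le K$ be the largest index with $2^j\le P_*$. Lemma 1 gives
$$\mathbb Ee_k\lesssim1,\qquad\mathbb E\|g_k\|^2\lesssim R_k^2,\qquad\mathbb Ee_j\lesssim(P\sqrt m)^{-\beta}+P_*/\sqrt m. \tag{4}$$

**Proof of Theorem 1.** By the definition of $\hat g$,
$$\mathcal E(\hat g)-\mathcal E^*\le\mathcal E_{\mathbf z'}(g_j)-\mathcal E^*+\sum_k(\Delta_k)_+ .$$
Lemma 2, the Cauchy–Schwarz inequality and (4) give $\mathbb E(\Delta_k)_+\lesssim\sqrt{R_k/n}$. Moreover,
$$\sum_k\sqrt{R_k}\lesssim\sqrt P+\sqrt{P_*}\log(2P_*)\lesssim\sqrt P+P_*.$$
Taking expectations and using (4) concludes the proof. ∎

**Proof of Theorem 4.** Let $x_k=R_k/\sqrt m+e_k/2$. We have $\tau_k/m\ge(R_k-P_*)/\sqrt m$ and $\tau_j/m\le P_*/\sqrt m$. The definition of $\tilde k$ therefore gives
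$$\frac{e_{\tilde k}}2\le\mathcal E_{\mathbf z'}(g_j)-\mathcal E^*+\frac{2P_*}{\sqrt m}+\sum_k(\Delta_k-x_k)_+ .$$
As $R_k\le\sqrt m$, we have $x_k\ge(1+e_k/2)R_k/\sqrt m$. Also $\mathcal E(g_k)\le|V|_0+e_k$. By Lemma 2 and (4),
$$\mathbb E(\Delta_k-x_k)_+\le\mathbb E\frac{(\Delta_k)_+^4}{x_k^3}\lesssim\frac{m^{3/2}\,\mathbb E(1+\|g_k\|)^2}{n^2R_k^3}\lesssim\frac1{R_k\sqrt m}\le\frac{2^{-k}}{\sqrt m}.$$
Summing over $k$ and using (4) concludes the proof. ∎

**Proof of Remark 1.** For the hinge loss with labels $\pm1$, $\min\{V,2\}$ is the loss of the prediction clipped to $[-1,1]$. Its mean is at least the Bayes risk $\mathcal E^*$. Given $g_k$, the mean of $(V-2)_+$ is thus at most $e_k$, and the second moment of $V$ is $\lesssim1+\|g_k\|e_k$.

By [1, Lemma 4], $\|g_k\|^2\le(G^2\eta+2|V|_0)\tau_k\lesssim m$. With $x_k=m^{-1/2}+e_k/2$, we get
$$\mathbb E(\Delta_k-x_k)_+\le\mathbb E[\Delta_k^2/x_k]\lesssim m^{-1/2}.$$
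Finally, half the excess risk of $\hat g$ is at most $\mathcal E_{\mathbf z'}(g_j)-\mathcal E^*+m^{-1/2}+\sum_k(\Delta_k-x_k)_+$, and the sum has $K+1$ terms. ∎

## C Lower Bounds for the Hinge and Smoothed Hinge Losses

From now on we specify a problem by the law of $\xi=y\Phi(x)$, realized with $y=1$ and $\Phi(x)=x=\xi$. We call $\langle w,\xi\rangle$ the margin.

Both losses in (1) satisfy
$$\ell(s)\ge\ell(0)-s,\quad\text{with equality for }s\le1. \tag{5}$$
The function $\theta=1+\ell'_-$ vanishes on $(-\infty,1]$, and $\min\{1,s-1\}\le\theta(s)\le1$ for $s>1$. If $\xi_t$ is the point drawn at step $t$, then
$$w_{t+1}=w_t+\eta(1-\theta_t)\xi_t,\qquad\theta_t=\theta(\langle w_t,\xi_t\rangle).$$

**The distributions.** Set
$$\alpha=10^{-4},\quad H=\frac1{4\alpha}=2500,\quad B=\Big\lfloor\frac P{2000}\Big\rfloor,\quad d=B^2,\quad\epsilon=\frac1{10}\sqrt{\frac{\alpha B}n},\quad\delta=(\log m)^{-2}.$$
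For large $m$, we have $20\le\sqrt\alpha P/B\le21$ and $\epsilon=o(1)$. Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathcal F=\mathbb R^{d+1}$. For $\varsigma\in\{+,-\}$, define $\rho_\varsigma$ as follows.

| Point | $\xi$ | Probability |
|---|---|---|
| noise points $(i,\pm)$, $1\le i\le d$ | $-\mathbf e_0/B\pm\mathbf e_i$ | $\alpha/(2d)$ each |
| frequent point | $4\alpha\,\mathbf e_0/B$ | $1/2$ |
| rare point | $-\mathbf e_0$ | $(\alpha+\varsigma\epsilon)/B$ |
| origin | $0$ | the remainder |

We use superscripts for coordinates and write $w=(Bu,v^1,\dots,v^d)$. The margins of the first three kinds of points are $\pm v^i-u$, $u/H$ and $-Bu$. A direct calculation gives
$$\mathbb E\xi=-\varsigma\frac\epsilon B\mathbf e_0,\qquad\mathbb E(\xi^0)^2=(1+o(1))\frac\alpha B,\qquad\mathbb E\|\xi\|^2\le2\alpha .$$
By (5),
$$\mathcal E(w)\ge\ell(0)+\varsigma\epsilon u,\quad\text{with equality if all margins are at most }1. \tag{6}$$

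**Lemma 3.** *Assume (2), $\eta T=P\sqrt m$ and $m\le T\le m^2$. Under either distribution and for large $m$, with probability at least $0.95$, the averaged iterate $\overline w_T=(B\overline u,\overline v)$ has $\overline u\ge1/3$ and gives every point in the table a margin of at most 1.*

*Proof.* Let $\tau=\eta T$. Then $\eta^2T\le P^2$ and $\eta\le\delta^4$. Let $\mu$ be the mean of $\xi$ over $\mathbf z$. Given $\mathbf z$, the $\xi_t$ are i.i.d. with mean $\mu$. The moments above give
$$\mathbb E(\mu^0)^2\lesssim\frac1{Bm},\qquad\mathbb E\|\mu\|^2\le\frac{3\alpha}m.$$
We compare SGM with the free walk $W_t=\eta\sum_{s<t}\xi_s$, and set $S_t=u_t-W^0_t/B$, so that $S_1=0$. At step $t$, the process $S$ increases by $\eta\theta_t/d$ if a noise point is drawn, and by $\eta\theta_t/B$ if the rare point is drawn. It can decrease only if the frequent point is drawn while $u_t>H$.

*Step 1: the coordinate $u$ is almost non-decreasing.* Split $W^0_t$ into its conditional mean and a martingale. Doob's inequality gives
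$$\mathbb E\max_{t\le T}(W_t^0/B)^2\lesssim\frac1{B^2}\Big(\frac{\tau^2}{Bm}+\frac{\eta^2T}B\Big)\lesssim\frac1P=o(\delta^2).$$
Thus, with probability $1-o(1)$, $|u_t-S_t|\le\delta$ for all $t\le T$.

Since $\theta_t\langle w_t,\xi_t\rangle\ge0$, we have $\|w_{t+1}\|^2\le\|w_t\|^2+2\eta\langle w_t,\xi_t\rangle+\eta^2\|\xi_t\|^2$. Hence $M=\max_{t\le T}\mathbb E\|w_t\|^2$ satisfies
$$M\le2\tau\sqrt{M\,\mathbb E\|\mu\|^2}+2\alpha\eta^2T\le2\sqrt{3\alpha}P\sqrt M+2\alpha P^2 .$$
This gives $\sqrt M\le4\sqrt\alpha P$, and so $\mathbb E|u_T|\le84$.

Suppose that $u_t>H$ for some $t\le T$. After the step taken at the last such time, $S$ is non-decreasing. On the event above, this forces $u_T\ge H-\eta-2\delta\ge H-1$, which has probability at most $84/2499<0.04$. So with probability at least $0.96-o(1)$,
$$u_t\le H,\qquad|u_t-S_t|\le\delta,\qquad S_t\text{ is non-decreasing},\qquad\text{for }t\le T. \tag{7}$$
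We intersect this event with further events of probability $1-o(1)$.

*Step 2: the noise margins barely exceed 1.* Each noise point has expected count $\nu=\alpha m/(2d)\ge(\log m)^{16}$ in $\mathbf z$. By Bernstein's inequality, with probability $1-o(1)$ all these counts are within $\sqrt\nu\log m$ of $\nu$. Fix such a sample. The counts are then within a factor $1\pm\delta/8$ of $\nu$, and
$$\tau|\mu^i|\le30\log m,\qquad1\le i\le d. \tag{8}$$

Fix $i$. Let $\zeta_t$ equal $1-\delta$ if $(i,+)$ is drawn at step $t$, $-1$ if $(i,-)$ is drawn, and $0$ otherwise. Given $\mathbf z$,
$$\mathbb E\zeta_t\le-\frac{3\delta\nu}{4m},\qquad\mathbb E\zeta_t^2\le\frac{3\nu}m.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\delta\zeta_t/4}\le1$. For each interval $I$ of times, therefore,
$$\Pr\Big(\eta\sum_{t\in I}\zeta_t\ge\delta\ \Big|\ \mathbf z\Big)\le e^{-\delta^2/(4\eta)}\le e^{-(\log m)^4/4}.$$
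With probability $1-o(1)$, this happens for no $I$ and no $i$, and likewise with the two signs exchanged.

Fix $t\le T$, and let $s\le t$ be the last time with $v_s^i\le1+S_t+2\delta$. For $s<r<t$, (7) shows that $(i,+)$ has margin above $1+\delta$ and $(i,-)$ has negative margin. Hence $v^i_{r+1}-v^i_r\le\eta\zeta_r$. It follows that $v_t^i\le1+S_t+2\delta+\eta+\delta$. The same argument applies to $-v^i$, so
$$|v_t^i|\le1+S_t+4\delta\le1+u_t+5\delta. \tag{9}$$

*Step 3: averaging brings the noise margins below 1.* Let $t_0=\lceil20\delta T\rceil$ and $t\le t_0$. By (8), the conditional mean of $W^i_t$ is $O(\delta\log m)=o(1)$. Its conditional variance is at most $40\delta\eta^2T\alpha/d=O(\delta)$, and its increments are at most $\eta$ in absolute value. Bernstein's inequality gives
$$\Pr(|W^i_t|>1/2\mid\mathbf z)\le2e^{-c'(\log m)^2}$$
for a universal $c'>0$. So with probability $1-o(1)$, $|W^i_t|\le1/2$ for all $i\ge1$ and $t\le t_0$.

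Since $u_t\ge-\delta$ by (7), induction shows that up to time $t_0$ all noise margins are below 1 and $v^i_t=W^i_t$. Combining this with (9),
$$|\overline v^{\,i}|-1-\overline u\le\frac1T\sum_{t\le T}\big(|v^i_t|-1-u_t\big)\le5\delta-20\delta\Big(\frac12-\delta\Big)\le0 .$$

*Step 4: fitting the noise moves $u$.* Let $t_1=\lfloor T/2\rfloor+1$ and $Q=\sum_{i\ge1}\operatorname{sign}(\mu^i)W^i_{t_1}$. We compute the moments of $Q$ without conditioning on the previous events. We have
$$\mathbb E[Q\mid\mathbf z]=\eta\lfloor T/2\rfloor\sum_{i\ge1}|\mu^i|.$$
The variable $m\mu^i$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance is $2\nu$ and its fourth moment is at most $4(2\nu)^2$. Hölder's inequality gives $\mathbb E|m\mu^i|\ge\sqrt{2\nu}/2$, so
$$\tau\,\mathbb E|\mu^i|\ge\frac{\sqrt\alpha P}{2B}\ge10,\qquad\mathbb EQ\ge(5-o(1))d.$$
Changing one training point changes $\sum_{i\ge1}|\mu^i|$ by at most $2/m$. By the Efron–Stein inequality and the law of total variance,
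$$\operatorname{Var}Q\le\eta^2T+2\tau^2/m\le3P^2=O(d).$$
Hence $Q\ge4d$ with probability $1-o(1)$.

The difference $W_t^i-v_t^i$ is a signed sum of the terms $\eta\theta_s$ over the earlier draws of $(i,\pm)$. By (7) and (9),
$$dS_{t_1}\ge\sum_{i\ge1}|W^i_{t_1}-v^i_{t_1}|\ge4d-d(1+S_{t_1}+4\delta).$$
Thus $S_{t_1}\ge1$, and (7) gives $1/3\le1/2-\delta\le\overline u\le H$. The frequent and rare points therefore have margin at most 1 at $\overline w_T$. Step 3 gives the same for the noise points. ∎

**Proof of Theorem 2.** Take $\rho=\rho_+$. By symmetry and convexity, $v=0$ minimizes the risk for each $u$. On the line $v=0$, the derivative of the risk with respect to $w^0$ is $\epsilon/B>0$ at $w^0=0$, and $-\alpha/B<0$ at $w^0=-2$. So there is a minimizer of norm at most 2. In particular, $\mathcal D(\lambda)\le\min\{2\lambda,\ell(0)\}\le2\lambda^\beta$.

Let $\mu'$ be the mean of $\xi$ over $\mathbf z'$, and set $\epsilon'=-B\mu'^0$. By (5),
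$$\mathcal E_{\mathbf z'}(w)\ge\ell(0)+\epsilon'u-\sum_{i\ge1}\mu'^iv^i, \tag{10}$$
with equality if all margins are at most 1.

Consider any run with step-sizes at most 1. The coordinate $u$ can increase only when $u\le2H$, and $\pm v^i$ can increase only when $\pm v^i\le u+2$. Each increase is at most 1. So every candidate has $|v^i|\le2H+4$. Given the candidates, the sum in (10) is an average of $n$ independent, centered, bounded variables. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ its absolute value is at most $\log m/\sqrt n=o(\epsilon)$ for all candidates.

The variable $\epsilon'$ has mean $\epsilon$ and variance $(100+o(1))\epsilon^2$. The Berry–Esseen theorem applies with error $O(\sqrt{B/n})=o(1)$, and gives $\Pr(\epsilon'\le-\epsilon)\ge0.42-o(1)$. This event is independent of the event in Lemma 3. So all three events hold together with probability at least $0.95\cdot0.42-o(1)>1/3$.

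On their intersection, (10) is an equality at $\overline w_T$. Write $\hat g=(B\hat u,\hat v)$. The inequality $\mathcal E_{\mathbf z'}(\hat g)\le\mathcal E_{\mathbf z'}(\overline w_T)$ gives $|\epsilon'|(\overline u-\hat u)\le o(\epsilon)$. Hence $\hat u\ge1/4$, and (6) yields $\mathcal E(\hat g)\ge\mathcal E(0)+\epsilon/4$. Since $\epsilon\asymp\sqrt{P/n}$, the proof is complete. ∎

**Proof of Proposition 1.** The $\chi^2$ divergence between $\rho_+$ and $\rho_-$ is $(4+o(1))\epsilon^2/(\alpha B)=(0.04+o(1))/n$. As $m+n\le5n$, the Kullback–Leibler divergence between the two laws of the data is at most $0.2+o(1)$. By Pinsker's inequality, their total variation distance is below $1/3$.

Write $\tilde w=(B\tilde u,\tilde v)$. Then either $\Pr_+(\tilde u\ge1/6)\ge1/3$ or $\Pr_-(\tilde u<1/6)\ge1/3$. In the first case, (6) gives $\mathcal E(\tilde w)\ge\mathcal E(0)+\epsilon/6$ with probability at least $1/3$. In the second case, (6) and Lemma 3 give
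$$\mathcal E(\tilde w)\ge\ell(0)-\epsilon/6,\qquad\mathcal E(\overline w_T)\le\ell(0)-\epsilon/3,$$
with probability at least $1/3-0.05>1/4$. ∎

## D Lower Bound for the Logistic Loss

**Proof of Theorem 3.** Set
$$\Lambda=\log m,\quad\pi=\tfrac14\Lambda^{-\frac{2\beta}{1-\beta}},\quad q=\frac\pi{4\Lambda},\quad B=q^2P^{2/3},\quad\epsilon=\sqrt{\frac{qB}m}=\frac{q^{3/2}P^{1/3}}{\sqrt m}.$$
Both $B$ and $\epsilon\sqrt m$ grow polynomially in $m$, and $\epsilon=o(q)$. Let $\xi$ take the values
$$(1/\Lambda,0),\qquad(-1,1/B),\qquad(0,-1),\qquad(0,0)$$
with probabilities $\pi$, $q$, $(q+\epsilon)/B$ and the remainder $p_0$. For $w=(b,Bu)$ and $s>-q$, define
$$F_s(w)=p_0\log2+\pi\ell(b/\Lambda)+q\ell(u-b)+\frac{q+s}B\ell(-Bu),$$
so that $\mathcal E=F_\epsilon$. Using $\ell(-x)=x+\ell(x)$,
$$F_s(w)=h(b)+su+q\ell(b-u)+\frac{q+s}B\ell(Bu),\qquad h(b)=p_0\log2+\pi\ell(b/\Lambda)+qb .$$
The function $h$ attains its minimum $h_*\le\log2$ at $b_*=\Lambda\log3$. Since $0\le\ell(x)\le e^{-x}$,
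$$F_s(w)\ge h_*+su,\qquad F_{-\epsilon}(b_*,B)\le h_*-\epsilon+o(\epsilon),\qquad\mathcal E^*\le F_\epsilon(b_*,\Lambda)\le h_*+o(\epsilon). \tag{11}$$

*Step 1: approximation error.* If $\mathcal E(w)\le\log2$, then $\ell(x)\ge\max\{0,-x\}$ shows that $-b$, $b-u$ and $u$ are all at most $2/q$. Hence
$$\|w\|\lesssim B/q. \tag{12}$$
So $\mathcal E$ has a minimizer. With $\sigma(x)=1/(1+e^{-x})$, it satisfies
$$4\sigma(-b/\Lambda)=\sigma(b-u),\qquad(q+\epsilon)\sigma(Bu)=q\sigma(b-u).$$
Using $\sigma\le1$, we get $b\ge\Lambda\log3$ and $Bu\le\log(q/\epsilon)\le\Lambda$. Then $\sigma(b-u)=1-o(1)$, which in turn gives $b\le2\Lambda$ and $u\ge0$. The squared norm of the minimizer is thus at most $5\Lambda^2$. Also $\mathcal E(0)-\mathcal E^*\le(1-p_0)\log2\le\pi$. Therefore
$$\mathcal D(\lambda)\le\min\{\pi,3\Lambda^2\lambda\}\le3\pi^{1-\beta}\Lambda^{2\beta}\lambda^\beta\le3\lambda^\beta .$$

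*Step 2: the two samples.* Let $r/B$ and $r'/B$ be the frequencies of $(0,-1)$ in $\mathbf z$ and $\mathbf z'$. The variables $r$ and $r'$ are independent, with mean $q+\epsilon$ and standard deviations between $(1-o(1))\epsilon$ and $(2+o(1))\epsilon$. The expected counts tend to infinity. By the central limit theorem, with probability at least a universal constant,
$$q-3\epsilon\le r'\le q-2\epsilon\le r\le q-\epsilon .$$
By Chebyshev's inequality, with probability $1-o(1)$ the frequencies of the other three points, in both samples, are within a factor $1\pm\gamma$ of their probabilities, where $\gamma=\Lambda/\sqrt{qm}=o(\epsilon)$. On these events, for all $w$,
$$(1-\gamma)F_{-3\epsilon}\le\mathcal E_{\mathbf z'}\le(1+3\gamma)\mathcal E_{\mathbf z},\qquad\mathcal E_{\mathbf z}\le(1+\gamma)F_{-\epsilon}. \tag{13}$$

*Step 3: computational error.* Fix such samples. The argument for (12) shows that $\mathcal E_{\mathbf z}$ has a minimizer of norm $O(B/q)$. We follow [12]. Let $f_t$ be the expectation of $\mathcal E_{\mathbf z}(w_t)-\min\mathcal E_{\mathbf z}$ over the indices, and let $A_k$ be the mean of $f_{T-k},\dots,f_T$.

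Summing (3) with $w$ equal to the minimizer gives $A_{T-1}\lesssim B^2/(q^2\eta T)+\eta$. Summing it from $T-k$ to $T$ with $w=w_{T-k}$ gives $A_k\le f_{T-k}+G^2\eta/2$, and hence $A_{k-1}\le A_k+G^2\eta/(2k)$. Therefore both $f_T=A_0$ and $A_{T-1}$ are
$$\lesssim\frac{B^2}{q^2P\sqrt m}+\frac{\log m}{\sqrt m}=\sqrt q\,\epsilon+\frac{\log m}{\sqrt m}=o(\epsilon).$$
By convexity, Markov's inequality, (11) and (13), with conditional probability $1-o(1)$ both $g=w_T$ and $g=\overline w_T$ satisfy $\mathcal E_{\mathbf z}(g)\le h_*-\epsilon+o(\epsilon)$.

*Step 4: selection.* Write $\hat g=(\hat b,B\hat u)$. Since $\mathcal E_{\mathbf z'}(\hat g)\le\mathcal E_{\mathbf z'}(g)$, (11) and (13) give
$$h_*-3\epsilon\hat u\le F_{-3\epsilon}(\hat g)\le h_*-\epsilon+o(\epsilon).$$
So $\hat u\ge1/3-o(1)$, and (11) yields $\mathcal E(\hat g)-\mathcal E^*\ge\epsilon/4$. As $1/q$ is a constant times a power of $\log m$, the proof is complete. ∎

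## E Explicit Convergence Rates

We need two standard lower bounds. Both hold for the losses in (1), with $\kappa\le1$ and $c_\beta=2$.

*The minimax rate.* Let $n\le m$, $N=\lfloor P_*^2\rfloor$ and $\gamma=P_*/(5\sqrt m)$. For $\omega\in\{\pm1\}^N$, let $\xi=\pm\mathbf e_i$ with probability $(1\pm\gamma\omega_i)/(2N)$, for $1\le i\le N$. The risk has a minimizer with all coordinates in $[-2,2]$. By (5),
$$\mathcal D(\lambda)\le2\min\{\gamma,N\lambda\}\le2\gamma^{1-\beta}N^\beta\lambda^\beta\le2\lambda^\beta.$$
Again by (5), each coordinate with $\omega_iw^i\le0$ contributes at least $\gamma/N$ to the excess risk. Flipping one $\omega_i$ changes the law of the data by at most $6m\gamma^2/N\le1/2$ in Kullback–Leibler divergence, and hence by at most $1/2$ in total variation. Averaging over $\omega$, as in Assouad's method, every estimator has worst-case expected excess risk at least $\gamma/4\asymp m^{-\beta/(\beta+1)}$.

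*A short grid.* Let $\tau=P\sqrt m$. In dimension one, let $\xi=r:=(2\tau)^{(\beta-1)/2}$ with probability $\pi=(2\tau)^{-\beta}$, and $\xi=0$ otherwise. Then
$$\mathcal D(\lambda)\le2\min\{\pi,\lambda/r^2\}\le2\lambda^\beta.$$
All $g_k$ are non-negative, and $\mathbb E[rg_k]\le\tau_k\pi r^2/2=\tau_k/(4\tau)$. Summing over $k$ gives $\mathbb E[r\hat g]\le1/2$. The expected excess risk is therefore
$$\pi\,\mathbb E\ell(r\hat g)\ge\pi/2\asymp(P\sqrt m)^{-\beta}.$$

**Proof of Corollary 1.** The upper bound is Theorem 1. The three lower bounds are the two above and Theorem 2 applied to $g_K$. The middle term is the minimax rate by the first bound above and Theorem 4. It equals $P_*/\sqrt m=(P_*\sqrt m)^{-\beta}$. So it dominates the first term exactly when $P\gtrsim P_*$, with a constant that may depend on $\beta$, and the third exactly when $P\lesssim P_*^2$. ∎

**Proof of Corollary 2.** The upper bound is Theorem 1. For the lower bound, combine the minimax bound with Theorem 2, applied to the list $g_0,\dots,g_K$ with its parameter $P$ replaced by the largest $2^k\le\sqrt m(\log m)^{-8}$. ∎
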